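# Unlabeled Counts, Oracle Competence: Minimax Detector Routing for Time-Series Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers for time-series anomaly detection learn detector competence from labeled simulations. Their guarantee assumes that competence transfers to real data, and it does not compare the fused detector with the best available fusion. We show that, when anomalies are rare and normal behavior is stable, the unlabeled target already contains the information needed for routing. An explicit statistic of alarm counts selects a detector, or a fused set, whose precision–recall area is within

$$O\big(\sqrt{\Lambda/m}+\pi\log(1/\pi)\big)$$

of the hindsight best. Here $m$ and $\pi$ are the unknown number and fraction of anomalies, and $\Lambda$ is logarithmic in the number of candidates. The result allows temporal dependence, and either arbitrary anomalies or a contaminated prefix. Both terms are minimax optimal. We then determine the exact limiting minimax regret for every continuous precision–recall metric. It vanishes if and only if rescaling recall never reverses the order of two detectors. Hence no label-free router, however pretrained, is consistent for oracle-threshold F1. For VUS-PR with short, separated events, we construct one that is.

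## 1 Introduction

No single anomaly detector suits every time series, and the labels needed to choose among detectors are usually missing. TS-Router (Lan et al., 2026) addresses this by simulation. It learns each specialist's precision–recall competence on synthetic tasks, reads the whole unlabeled target, and fuses the $k$ specialists it ranks highest.

The accompanying theorem leaves three gaps. It assumes that the simulator covers the real representations and that conditional competence is similar in both domains. Its benchmark is the best choice given the representation, whose distance from the hindsight oracle is not controlled. Finally, it concerns the mean competence of the selected specialists, and the set maximizing that mean need not give the best fusion. All three lead to one question: **how close can a router come to the hindsight-best fused detector on a target whose anomalies it has never seen?**

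Two obstacles suggest a pessimistic answer. The number of anomalies is not identifiable, since some may look normal to every specialist. Moreover, $m$ anomalies among $n$ points shift the score distribution by only $m/n$, which is below sampling error when $m\ll\sqrt n$.

The precision–recall area avoids both. If $T(r)$ of the top $r$ alarms are anomalous, integration by parts gives

$$\mathrm{AP}=\frac1{2m}\int_0^n\Big(\frac{T(r)}r\Big)^2dr+\frac m{2n}.\tag{1}$$

The explicit occurrences of $m$ are common to all detectors and do not affect their order. The integral is dominated by ranks $r=O(m)$, where comparing alarm counts in the suffix and the prefix estimates $T(r)$ to within about $\sqrt m$. Our contributions are:

- We give a simulation-free router with a finite-sample oracle inequality for the fused detector, and prove a matching lower bound for selection from a fixed pool.
- We find the exact limiting minimax regret for every continuous precision–recall metric, and characterize the metrics for which it is zero.
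- We prove consistency for VUS-PR under TS-Router's own fusion rule, when events are short and separated.

## 2 Related Work

**Automated Detector Selection.** Existing selectors use historical tasks, injected anomalies, or agreement among detectors (Zhao et al., 2021; Goswami et al., 2023; Lan et al., 2026). Empirical studies find that many label-free criteria do not beat a fixed default (Ma et al., 2023; Apartsin and Aperstein, 2026). We know of no earlier label-free oracle inequality for the precision–recall area with an unknown, vanishing anomaly rate.

**Evaluation with Missing Labels.** Claesen et al. (2015) and Jain et al. (2017) recover precision–recall curves from positive and unlabeled data using a known or estimated class prior. With labeled positives, the prior cancels from some selection criteria (Lee and Liu, 2003; Zavitsanos et al., 2026). We use the same kind of cancellation without any labeled anomaly. AUC-ROC changes affinely under contamination (Menon et al., 2015), which supports selection by pseudo-AUC (Siddiquee et al., 2026). Corollary 1 shows that AUC-ROC cannot be optimized when $m\ll\sqrt n$.

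**Novelty Detection with a Reference Sample.** The non-identifiability of the anomaly proportion and the mutual-contamination model are studied by Blanchard et al. (2010) and Scott et al. (2013). Estimating false alarms from reference counts is standard in conformal novelty detection (Bates et al., 2023; Marandon et al., 2024), where the objective is power at a prescribed false discovery rate. Our statistic integrates these estimates over all thresholds. In form it is a thresholded, tail-weighted statistic of Anderson–Darling type.

## 3 Problem Formulation

**Tasks.** We regard $K\ge2$ specialists as already fitted on an initial part of the prefix. They produce score vectors $a_t\in\mathbb R^K$ on a later *reference window* $I_0$ of the prefix and on the *evaluation suffix* $I$. These have lengths $n_0$ and $n$. The unknown, nonrandom anomaly set $Y\subset I$ has size $1\le m\le n/2$, and $\pi=m/n$.

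A process $(\xi_t)_{t\in\mathbb Z}$ has *range* $\ell$ if its terms have a common law and $(\xi_s)_{s\le t}$ is independent of $(\xi_s)_{s\ge t+\ell}$ for every $t$. We consider two kinds of task.

- In a *clean* task, $a_t=\xi_t$ outside $Y$, where $\xi$ has range $\ell$. The scores on $Y$ are arbitrary and may depend on $\xi$. We set $\gamma=1$.
- In a *contaminated* task, the reference window also has a nonrandom anomaly set, of relative size $(1-\gamma)\pi$ for an unknown $\gamma\in(0,1)$. In both windows, $a_t=\xi_t$ at normal times and $a_t=\zeta_t$ at anomalous times. Each of $\xi,\zeta$ has range $\ell$.

**Candidates.** A candidate is a vector $v\in\mathbb R^K$ with scores $\langle v,a_t\rangle$. For a *fixed* list of $J\ge2$ candidates, put $d=\log(2J)$. An *adaptive* list is a finite list of $k$-sparse vectors that may depend arbitrarily on the data, and for it $d=k\log(K(n+n_0))$. The $\binom Kk$ fusions of TS-Router form an adaptive list, because their weights are inverse standard deviations computed on the suffix. Write

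$$\lambda=1+n/n_0,\qquad \Lambda=\ell\lambda d.$$

**Curves and Metrics.** For each score value $\theta$ that $v$ attains on $I$, call the times with score at least $\theta$ *alarms*. The number $r$ of alarms in $I$ is a *knot*, and $T_v(r)$ counts those in $Y$. Set $T_v(0)=0$, interpolate linearly (Davis and Goadrich, 2006), and put $T_v(r)=m$ for $r>n$.

The recall curve $R_v(u)=T_v(um)/m$ belongs to

$$\mathcal R=\{R:[0,\infty)\to[0,1]\ \text{nondecreasing and 1-Lipschitz},\ R(0)=0\},$$

which is compact under locally uniform convergence. Precision is $R(u)/u$. A *metric* is a continuous map $\Phi:\mathcal R\to\mathbb R$. Examples are R-precision $R(1)$, oracle-threshold F1 $\sup_u2R(u)/(u+1)$, and the precision–recall area

$$\mathrm{AP}(R)=\int_0^\infty\frac{R(u)}u\,dR(u)=\frac12\int_0^\infty\frac{R(u)^2}{u^2}\,du.$$

The last identity is Eq. (1). Without ties, AP differs from the usual stepwise average precision by at most $(1+\log m)/m$.

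**Routing Regret.** A router is any possibly randomized choice $\hat v$ based on the observations. Its regret is

$$\mathbb E\big[\max_v\Phi(R_v)-\Phi(R_{\hat v})\big].$$

In our lower bounds the series is $(a_t)$ itself and the specialists read its coordinates. These bounds therefore cover any encoder and any pretraining.

## 4 Method

### 4.1 Excess-Alarm Routing

At a knot $r$, let $r_0$ be the number of reference alarms at the same threshold, and define

$$X_v(r)=\big(r-(n/n_0)\,r_0\big)_+.$$

Set $X_v(0)=0$ and interpolate linearly. The router selects a candidate maximizing

$$\widehat S_v=\int_0^n\Big[\Big(\frac{X_v(r)}r\Big)^2-\Big(\frac\Lambda r\Big)^{2/3}\Big]_+dr.\tag{2}$$

The subtracted term prevents noise from accumulating over the many ranks that carry no signal. The rule does not use $m$, $\pi$ or $\gamma$.

### 4.2 Theoretical Analysis

Throughout, $c,C>0$ are absolute constants that may change between occurrences. Put

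$$h(r)=\sqrt{\Lambda m}\,\big[(r/m)^{2/5}+(r/m)^{3/5}\big].$$

**Lemma 1 (Uniform Excess-Alarm Band).** For every task there is a random $W\ge1$ with $\mathbb EW^5\le C$ such that, for all candidates $v$ and all $r\in[0,n]$,

$$-\gamma\pi r-Wh(r)\le X_v(r)-\gamma T_v(r)\le Wh(r).$$

**Theorem 1 (Label-Free Oracle Inequality).** For every clean or contaminated task, and every fixed or adaptive list, the router in Eq. (2) satisfies

$$\mathbb E\big[\max_v\mathrm{AP}(R_v)-\mathrm{AP}(R_{\hat v})\big]\le\frac C{\gamma^2}\sqrt{\frac\Lambda m}+\pi\log\frac e\pi.$$

For a fixed pool, fixed $\ell$ and $\gamma$, and comparable window lengths, the regret vanishes whenever $m\to\infty$ and $\pi\to0$. The growth of $m$ may be arbitrarily slow.

**Theorem 2 (Matching Lower Bound).** Let the candidates be the $K$ specialists. Suppose that $\ell$ divides $n$, $n_0$ and $M$, and that $C\ell\le M\le n/C$. Every router has worst-case AP regret at least

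$$c\Big[\min\big\{1,\sqrt{\Lambda/M}\big\}+\frac Mn\log\frac nM\Big]$$

over clean tasks with $M\le m\le4M$. For all sufficiently large $n$, the bound $c\min\{1,\sqrt{\ell\log K/M}\}$ holds even if the router is told the laws of normal and anomalous scores.

Thus, for comparable windows and sufficiently rare anomalies, even a perfect labeled simulator improves the worst-case regret by at most a constant factor.

### 4.3 Which Metrics Can Be Routed?

The *rare regime* consists of clean tasks with $m_-\le m\le m_+$, along a sequence of parameters with

$$\Lambda/m_-\to0,\qquad m_+/n\to0.$$

Adding anomalies that no candidate detects rescales recall and preserves precision. On curves, this is the dilation $D_sR(u)=sR(u/s)$ with $0<s\le1$. Define

$$\mathcal V_K(\Phi)=\sup_{R_1,\dots,R_K\in\mathcal R}\ \min_{q\in\Delta^{K-1}}\ \sup_{0<s\le1}\Big[\max_j\Phi(D_sR_j)-\sum_jq_j\Phi(D_sR_j)\Big].\tag{3}$$

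**Theorem 3 (Exact Minimax Regret).** Fix a metric $\Phi$ and $K\ge2$, with the specialists as candidates. In the rare regime, if $m_+/m_-\to\infty$, the minimax regret converges to $\mathcal V_K(\Phi)$.

In the limit, the whole cost of missing labels comes from one unknown dilation shared by all candidates.

**Corollary 1 (Characterization of Routable Metrics).**

1. $\mathcal V_K(\Phi)=0$ if and only if there are no $R,R',s$ with $\Phi(R)>\Phi(R')$ and $\Phi(D_sR)<\Phi(D_sR')$.
2. The value is zero for AP and for the best geometric mean of precision and recall.
3. For oracle-threshold F1, $\mathcal V_K>1/20$. For R-precision, $\mathcal V_2=3-2\sqrt2$.
4. AUC-ROC lies outside this class of metrics. If $m\to\infty$ and $m=o(\sqrt n)$, its minimax regret with two specialists is at least $1/8-o(1)$.

### 4.4 Range-Aware Competence

VUS-PR (Paparrizos et al., 2022) also rewards near misses and distinct events. Fix an integer $w\ge1$. Call $Y$ *$w$-separated* if it is a union of $n_{\rm ev}$ intervals, called events, each of length at most $w$ and any two more than $2w$ apart. The *buffer* of an event consists of the times in $I$ within distance $w$ of it.

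VUS-PR uses a finite family of soft labelings $y^\beta\in[0,1]^I$, equal to one on $Y$ and zero outside the buffers. Their shape will not matter. At a knot $r$, let $T_v^\beta(r)$ be the sum of $y^\beta$ over the alarms. Let $G_v^\beta(r)$ count the events whose buffer contains an alarm with $y^\beta>0$. Interpolate as before and put $P_\beta=(m+\sum_ty_t^\beta)/2$. We use the version with all thresholds:

$$\mathrm{VUS}_v=\operatorname*{avg}_\beta\int_0^n\frac{T_v^\beta(r)}r\ d\Big[\min\Big\{1,\frac{T_v^\beta(r)}{P_\beta}\Big\}\frac{G_v^\beta(r)}{n_{\rm ev}}\Big].\tag{4}$$

**Theorem 4 (Oracle Fused VUS-PR).** Fix $w$. In the rare regime, for fixed or adaptive lists, there is a router such that

$$\mathbb E\big[\max_v\mathrm{VUS}_v-\mathrm{VUS}_{\hat v}\big]\to0$$

uniformly over tasks with stationary $\xi$ and $w$-separated $Y$.

This router counts excess clusters of alarms as well as excess alarms. All proofs are in Appendix A.

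## 5 Conclusion

When anomalies are rare and normal scores are stable, unlabeled alarm counts determine the precision–recall curves up to a common rescaling of recall. This suffices to select the best fused detector under AP and, for short separated events, under VUS-PR. It does not suffice under F1, and no simulator can supply the missing information in the worst case. Our routers score every specialist, whereas TS-Router fits only those it selects. Retaining that saving with an oracle guarantee remains open.

## Appendix A: Theoretical Supplement

### A.1 Proof of Lemma 1

Let $\mathcal H$ consist of the sets $\{\langle v,\cdot\rangle\ge\theta\}$. Here $v$ ranges over the fixed list, or over all $k$-sparse vectors in the adaptive case.

*Independent samples.* For $s\le n+n_0$ independent observations from a law $P$, let $N(H)$ count those in $H$. For every $q>0$,

$$\Big\|\sup_{H\in\mathcal H:\,P(H)\le q}|N(H)-sP(H)|\Big\|_5\le C\big(\sqrt{dsq}+d\big).\tag{5}$$

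For one fixed $v$, the quantile transform reduces this to the uniform counting process $N(t)$, for which $(N(t)-st)/(1-t)$ is a martingale. If $q\le1/2$, Doob's and Bernstein's inequalities bound the $L^p$ norm of the supremum by $C(\sqrt{psq}+p)$ for $p\ge2$. If $q>1/2$, the Dvoretzky–Kiefer–Wolfowitz inequality does so. With $p=5+d$, maximizing over $J$ vectors costs a factor $J^{1/p}\le e$.

In the adaptive case, the shatter coefficient of $\mathcal H$ on $2s$ points is at most $K^k(2s+1)^{k+1}\le e^{Cd}$. The Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability at least $1-e^{-y}$,

$$|N(H)-sP(H)|\le C\big(\sqrt{sP(H)(d+y)}+d+y\big)\quad\text{for all }H\in\mathcal H.$$

Integrating the tail proves Eq. (5).

*Dependence and peeling.* Fix a nonrandom $A\subset I\cup I_0$ and a weight $0<\kappa\le\lambda$. Put

$$\mu_H=\kappa|A|\Pr(\xi_t\in H),\qquad e_H=\big|\kappa\,\#\{t\in A:\xi_t\in H\}-\mu_H\big|.$$

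Each residue class modulo $\ell$ is an independent sample. Summing Eq. (5) over these classes gives, for $x\ge\Lambda$,

$$\Big\|\sup_{\mu_H\le x}e_H\Big\|_5\le C\big(\sqrt{\kappa\ell dx}+\kappa\ell d\big)\le C\sqrt{\Lambda x}.\tag{6}$$

Let $x_i=2^i\Lambda$ and $U=\sum_{i\ge0}\sup_{\mu_H\le x_i}e_H/h(x_i)$. Since

$$\frac{\sqrt{\Lambda x}}{h(x)}=\frac1{(x/m)^{-1/10}+(x/m)^{1/10}},$$

summing two geometric series gives $\|U\|_5\le C$. Taking the first $x_i\ge\mu_H$ yields

$$e_H\le U\,h(\Lambda+2\mu_H)\quad\text{for all }H\in\mathcal H.\tag{7}$$

*The band at a knot.* Fix a candidate and a knot $r$, with corresponding set $H$. Write $T=T_v(r)$ and $q=\Pr(\xi_t\in H)$. Let $q'=\Pr(\zeta_t\in H)$ in a contaminated task and $q'=T/m$ in a clean one.

Count the normal and anomalous alarms in $I$ with weight one, and those in $I_0$ with weight $n/n_0$. Center these four counts at

$$(n-m)q,\qquad mq',\qquad (n-(1-\gamma)m)q,\qquad (1-\gamma)mq'.$$

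Let $\mathcal E$ be the sum of their absolute deviations. In a clean task the second and fourth deviations are zero. Each center is at most $2\mu$, where $\mu=(n-m)q+mq'\le r+\mathcal E$. By Eq. (7),

$$\mathcal E\le U'h(\Lambda+4r+4\mathcal E),\qquad\|U'\|_5\le C,\tag{8}$$

with the same $U'$ for all candidates and knots. Subtracting centers gives

$$\big|r-(n/n_0)r_0-\gamma m(q'-q)\big|\le\mathcal E,\qquad\Big|\frac{T-\pi r}{1-\pi}-m(q'-q)\Big|\le2\mathcal E.$$

Put $\bar T=(T-\pi r)_+/(1-\pi)$. Then $T-\pi r\le\bar T\le T$. Both $X_v(r)$ and $\gamma\bar T$ lie in $[0,r]$, so

$$|X_v(r)-\gamma\bar T|\le\min\{3\mathcal E,r\}.$$

The function $h$ is increasing and concave, and $h(r)/r$ is decreasing. There are three cases.

- If $r\le\Lambda$, then $r\le\sqrt{\Lambda r}\le h(r)$.
- If $r>\Lambda$ and $\mathcal E\le r$, Eq. (8) gives $\mathcal E\le9U'h(r)$.
- If $\mathcal E>r>\Lambda$, it gives $1\le9U'h(\mathcal E)/\mathcal E\le9U'h(r)/r$.

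The band therefore holds at every knot with $W=1+27U'$. It holds at zero, and concavity of $h$ extends it between knots. $\square$

### A.2 Proof of Theorem 1

Since $\mathrm{AP}\le1$, we may assume $\Lambda\le m$. Fix a candidate and write

$$p=\gamma T_v(r)/r,\qquad g=X_v(r)/r,\qquad \epsilon=Wh(r)/r,\qquad\tau=(\Lambda/r)^{2/3}.$$

Let $b=\min\{1,m/r\}$, so that $p\le\gamma b$. By Eq. (1),

$$S_v:=\int_0^np^2\,dr=\gamma^2\big(2m\,\mathrm{AP}(R_v)-m^2/n\big).$$

Direct integration gives

$$\int_0^nb=m\log\frac e\pi,\qquad\int_0^\infty b\epsilon=\frac{25}3W\sqrt{\Lambda m},\qquad\int_0^\infty\min\{b^2,\tau\}\le4\sqrt{\Lambda m}.\tag{9}$$

For the last bound, split the integral at $m^{3/2}\Lambda^{-1/2}$.

*Underestimation.* Lemma 1 gives $g^2\ge p^2+2p(g-p)\ge p^2-2p(\gamma\pi+\epsilon)$. Hence

$$(g^2-\tau)_+\ge p^2-\min\{p^2,\tau\}-2p(\gamma\pi+\epsilon).$$

By Eq. (9),

$$\widehat S_v\ge S_v-CW\sqrt{\Lambda m}-2\gamma^2\pi m\log(e/\pi).\tag{10}$$

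*Overestimation.* For $r\le m$, the bounds $g,p\le1$ and $g\le p+\epsilon$ give $g^2\le p^2+2\epsilon$. For $r>m$,

$$(g^2-\tau)_+\le p^2+2b\epsilon+(\epsilon^2-\tau)_+.$$

With $u=r/m\ge1$, we have $\epsilon^2\le4W^2(\Lambda/m)u^{-4/5}$. Thus $\epsilon^2>\tau$ forces $u<(2W)^{15}$, and

$$\int_m^\infty(\epsilon^2-\tau)_+\,dr\le4W^2\Lambda\int_1^{(2W)^{15}}u^{-4/5}du\le160W^5\Lambda.$$

Consequently,

$$\widehat S_v\le S_v+CW^5\sqrt{\Lambda m}.\tag{11}$$

Apply Eq. (10) to the hindsight-best candidate and Eq. (11) to $\hat v$. Divide by $2\gamma^2m$ and take expectations. $\square$

### A.3 Proof of Theorem 2

*Reductions.* Repeating every observation and label $\ell$ times preserves the recall curves, so it suffices to treat $\ell=1$. Specialists can be duplicated. We may therefore assume $\log K\le c_0M$ for a small absolute $c_0$, since replacing a larger $K$ by $\lfloor e^{c_0M}\rfloor$ changes the claimed bound only by a constant factor.

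Let $\mathfrak r$ be the minimax regret, and put

$$\rho=\frac Mn,\qquad B=\rho\log\frac1\rho,\qquad\omega=\sqrt{\frac{\log K}M},\qquad\varepsilon_0=\frac1{10}\min\Big\{1,\omega\sqrt{\frac n{n_0}}\Big\}.$$

We prove

$$\mathfrak r\ge c\omega-CB,\qquad\mathfrak r\ge c\varepsilon_0-C(\omega+B),\qquad\mathfrak r\ge cB-C\frac{\log M}M.\tag{12}$$

Together these give $\omega+\varepsilon_0+B\le C(\mathfrak r+\log M/M)$. For large $M$, the last term is absorbed by $\omega$, which proves the main claim.

*A prior on tasks.* Fix $i\in[K]$ and $\varepsilon\in[0,1/10]$. Under $Q^\pm$ on $\{0,1\}^K$, the bits are independent, bit $i$ has mean $(1\pm\varepsilon)/2$, and the others are fair. Each suffix time is independently anomalous with probability $2\rho$, and then has a score drawn from $Q^+$. A normal time is *active* with probability $2\rho/(1-2\rho)$. Its score is drawn from $Q^-$ if it is active and is zero otherwise.

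Since $(Q^++Q^-)/2$ is uniform, the law of the suffix scores does not depend on $i$ or $\varepsilon$. Let $f$ count the active normal suffix times. The event $\mathcal G=\{M\le m,f\le4M\}$ fails with probability at most $Ce^{-cM}$, and $\mathbb E[(m+f)\mathbf1_{\mathcal G^c}]\le C$. Conditioning on $Y$ gives a clean task. The expected loss restricted to $\mathcal G$ therefore bounds a router's worst-case regret from below.

Let $t_j$ and $f_j$ count the anomalous and normal suffix times whose bit $j$ is one. On $\mathcal G$, the slope of $T_j$ after rank $t_j+f_j$ is at most $C\rho$. Using the first integral in Eq. (9), and the convention $0/0=0$,

$$m\,\mathrm{AP}_j=\frac{t_j^2}{t_j+f_j}+O(MB)=\underbrace{\frac{3t_j-f_j}4}_{L_j}+\underbrace{\frac{(t_j-f_j)^2}{4(t_j+f_j)}}_{Z_j}+O(MB).\tag{13}$$

If bit $j$ is fair, then $t_j$ given $t_j+f_j$ is binomial with parameter $1/2$. Hoeffding's inequality gives $\Pr(Z_j>y)\le2e^{-2y}$. The maximum of $Z_j$ over the fair bits thus has mean at most $C\log K$.

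*Unobserved labels.* Take $\varepsilon=0$. Given all scores and the set of times that are anomalous or active, the suffix labels on that set are independent fair coins. Hence $\mathbb E(t_{\hat\jmath}-f_{\hat\jmath})=0$ for every router. The vectors $(t_j)$ and $(f_j)$ have the same law, so

$$\mathbb EL_{\hat\jmath}=\tfrac14\mathbb E(t_{\hat\jmath}+f_{\hat\jmath})\le\tfrac12\mathbb E\max_jt_j.$$

Let $j^*$ be the first maximizer of $t_j$. Given $(m,f)$, the two vectors are independent, so $\mathbb Ef_{j^*}=M$. Therefore

$$\mathbb E(L_{j^*}-L_{\hat\jmath})\ge\tfrac14\big(\mathbb E\max_jt_j-M\big)\ge c\sqrt{M\log K}.$$

The last step uses the standard fact that, for $2\le K\le e^m$, the expected maximum of $K$ independent $\mathrm{Bin}(m,1/2)$ variables is at least $m/2+c\sqrt{m\log K}$.

Eq. (13) now gives $4M\mathfrak r\ge c\sqrt{M\log K}-C\log K-CMB$. For small $c_0$, this is the first bound in Eq. (12). Both score laws were known to the router, and $B\to0$ as $n\to\infty$. This also proves the theorem's last assertion.

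*A short reference window.* Take $\varepsilon=\varepsilon_0$ and draw $i$ uniformly. Only the reference window is informative about $i$. The divergence from the law with $\varepsilon=0$ is at most $3n_0\rho\varepsilon_0^2\le0.03\log K$. Fano's inequality for $K\ge3$, and Pinsker's for $K=2$, give $\Pr(\hat\jmath\ne i)\ge1/4$.

Given $i$, we have $\mathbb EL_i-\mathbb EL_j=M\varepsilon_0$ for $j\ne i$. Bernstein's inequality gives $\mathbb E\max_j|L_j-\mathbb EL_j|\le CM\omega$. Applying Eq. (13) on $\{\hat\jmath\ne i\}$, with $Z_i\ge0$, yields

$$4M\mathfrak r\ge M\varepsilon_0/4-CM(\omega+B).$$

This is the second bound.

*An unidentified anomaly count.* Use two specialists and $\xi_t=(0,\beta_t)$, with independent $\beta_t\sim\mathrm{Ber}(\rho)$. Fix disjoint $V,V'\subset I$ of size $M$, and set $a_t=\xi_t$ outside $V$. On $V$ the second score is one. The first score is one at $b$ of these times and zero at the rest, where $b$ is chosen below as a function of $\xi$.

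Task 0 has $Y=V$, and task 1 has $Y=V\cup V'$. Their observations are identical.

Let $N$ count the suffix times with second score one. With probability at least $1/2$, we have $3M/2\le N\le3M$ and at most $M/100$ of these times lie in $V'$. Work on this event.

For specialist $j$ in task $z$, let $S_j^z=\int_0^n(T_j^z/r)^2dr$, and put $\Delta^z=S_2^z-S_1^z$. As in Eq. (13), up to errors $O(MB)$,

$$S_1^z=2b,\qquad 2M/3\le S_2^z\le1.37M.$$

So $\Delta^0+\Delta^1$ is positive at $b=0$ and negative at $b=\lfloor3M/4\rfloor$. Increasing $b$ by one changes $T_1^z(r)$ by at most $\min\{1,r\}$, and hence changes $S_1^z$ by at most $C\log M$. Choose $b\le3M/4$ with $|\Delta^0+\Delta^1|\le C\log M$.

Linear interpolation gives

$$T_1^0\le\min\{r,b\}+\rho r,\qquad 0\le T_1^1-T_1^0\le\rho r,\qquad T_2^1-T_2^0\ge\rho(r-N)_+.$$

Also $T_2^0=M$ for $r\ge N$. Expanding the squares and integrating,

$$S_1^1-S_1^0\le2bB+5\rho M,\qquad S_2^1-S_2^0\ge2\rho M\big(\log(n/N)-1\big)\ge2MB-5\rho M.$$

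For small $\rho$, this gives $\Delta^1-\Delta^0\ge MB/4$. Both $\Delta^1$ and $-\Delta^0$ are then at least $MB/8-C\log M$.

By Eq. (1), $\mathrm{AP}_2-\mathrm{AP}_1=\Delta^z/(2m)$ in task $z$. Either choice therefore loses at least $cB-C\log M/M$ in one of the two tasks. Averaging over the tasks proves the third bound. $\square$

### A.4 Proof of Theorem 3

*The smallest explanation.* Let $\delta=(m_+/n+\Lambda/m_-)^{1/4}$. Call an integer $m'\ge1$ *feasible* if there are $R_j'\in\mathcal R$ with

$$|X_j(r)-m'R_j'(r/m')|\le\delta(m'+r)\quad\text{for all }j\text{ and }r\le n.\tag{14}$$

All large integers are feasible. Let $\hat m$ be the least one, with witnesses $\widehat R_j$. The router draws $j$ from a minimizing $q$ in Eq. (3) for these witnesses. There are finitely many possible tuples $(X_j)$, so the choices are measurable.

Since $h(r)\le2\sqrt{\Lambda/m}\,(m+r)$, Lemma 1 shows that the true count and curves satisfy Eq. (14) with probability tending to one, uniformly over tasks. On that event $s=\hat m/m\le1$, and

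$$|R_j(u)-D_s\widehat R_j(u)|\le2\delta(1+u)\quad\text{for }u\le n/m.\tag{15}$$

The metric is bounded and uniformly continuous on $\mathcal R$, and $n/m\to\infty$. The regret is therefore at most $\mathcal V_K(\Phi)+o(1)$.

*Indistinguishable dilations.* Fix $R_1,\dots,R_K$ and let $M=m_-$. Let the normal scores be independent over time, uniform on $[0,1]$, and equal across specialists.

Fix $V\subset I$ of size $M$, and leave all scores outside $V$ unchanged. For each $j$, insert the scores on $V$ among the others so that exactly $\lfloor MR_j(r/M)\rfloor$ of the top $r$ lie in $V$, for every integer $r\le n/2$. This is possible because these counts increase by zero or one.

For $s\in(0,1]$, let $Y_s\supset V$ be a fixed set of size $\lceil M/s\rceil$. This size is eventually at most $m_+$. For fixed $u$, the expected number of points of $Y_s\setminus V$ among the top $uM$ is at most $uM|Y_s|/(n-M)=o(M)$. The recall curves under $Y_s$ thus converge in probability to $D_sR_j$.

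The observations do not depend on $s$, so neither does the law $q_n$ of a router's choice. Every subsequence has a further subsequence with $q_n\to q$. Along it, the regret under $Y_s$ converges to the bracket in Eq. (3), for every $s$. Taking suprema over $s$ and over the curves proves the lower bound. $\square$

### A.5 Proof of Corollary 1

*Reversals.* Suppose there is no reversal. Since $D_sD_{s'}=D_{ss'}$, no difference $\Phi(D_sR_i)-\Phi(D_sR_j)$ takes both signs as $s$ varies. One candidate is then best for every $s$, so $\mathcal V_K=0$. Conversely, a reversal with gaps $\Delta,\Delta'>0$ gives

$$\mathcal V_K\ge\min_{q\in[0,1]}\max\{q\Delta,(1-q)\Delta'\}=\frac1{1/\Delta+1/\Delta'}.\tag{16}$$

The dilation $D_s$ multiplies AP by $s$ and $\sup_uR(u)/\sqrt u$ by $\sqrt s$. This proves parts 1 and 2.

*F1.* Take $R(u)=\min\{u,2/7\}$ and $R'(u)=\min\{(u-4)_+,1\}$. Their F1 values are $4/9$ and $1/3$. After applying $D_{1/5}$, they are $4/37$ and $1/5$. Eq. (16) gives $17/338>1/20$.

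*R-precision.* Here $\Phi(D_{1/t}R)=R(t)/t$. For two curves, the inner value in Eq. (3) is the supremum of the right side of Eq. (16) over their reversals. Suppose $(R-R')(t)=x>0$ and $(R'-R)(t')=y>0$, with $1\le t<t'$. Then

$$b:=x+y\le R'(t')-R'(t)\le\min\{1,t'-t\}.$$

By Cauchy–Schwarz,

$$\frac1{t/x+t'/y}\le\frac b{(\sqrt t+\sqrt{t'})^2}\le\frac b{(1+\sqrt{1+b})^2}\le3-2\sqrt2.$$

Equality holds for $R=\min\{u,\sqrt2-1\}$, $R'=\min\{(u-1)_+,1\}$, $t=1$ and $t'=2$.

*AUC-ROC.* We use the usual second-moment argument for sparse mixtures. Normal scores are independent and uniform on $[0,1]^2$. Draw $i\in\{1,2\}$ and an $m$-subset $Y$ uniformly, and make coordinate $i$ uniform on $[1/2,1]$ on $Y$. The AUC of specialist $i$ converges to $3/4$, and that of the other to $1/2$.

With $Y'$ an independent copy of $Y$, either hypothesis has chi-square divergence from the all-normal law equal to

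$$\mathbb E2^{|Y\cap Y'|}-1\le(1+m/n)^m-1\to0.$$

Every router therefore errs with probability $1/2-o(1)$. $\square$

### A.6 Proof of Theorem 4

Constants may now depend on $w$. At a knot $r$, write $\approx$ for equality up to $O_P(\pi+\sqrt{\Lambda/m})(m+r)$, uniformly over tasks, candidates and knots. Such bounds are affine in $r$, so they extend between knots.

*Normal alarms near events.* Fix a candidate and a threshold $\theta$. Let

$$q=\Pr(\langle v,\xi_t\rangle\ge\theta),\qquad A_\xi=\{t\in I:\langle v,\xi_t\rangle\ge\theta\},$$

where $v$ and $\theta$ are held fixed in computing $q$. Eq. (7) bounds each deviation by $CU\sqrt{\Lambda/m}\,(m+\mu_H)$. Applied to $I\setminus Y$, it gives $nq\le3(m+r)$ at all knots, with probability tending to one.

The union $Y^+$ of the buffers has at most $3wm$ points. Applying Eq. (7) to it gives $Z:=|A_\xi\cap Y^+|\approx0$. Let $G_v(r)$ count the events that contain an alarm. Then, for every $\beta$,

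$$|T_v^\beta-T_v|\le Z\approx0,\qquad|G_v^\beta-G_v|\le Z\approx0.\tag{17}$$

*Excess clusters.* For a set $A$ of times, let $\mathrm{cl}(A)$ count its maximal runs with consecutive gaps at most $w$. Adding or deleting one point changes this count by at most one. For the alarm sets $A\subset I$ and $A_0\subset I_0$, define

$$X_v'(r)=\mathrm{cl}(A)-(n/n_0)\,\mathrm{cl}(A_0),$$

and interpolate from $X_v'(0)=0$. Put $A'=A_\xi\setminus Y^+$. Separation of the events gives

$$\mathrm{cl}\big((A\cap Y)\cup A'\big)=G_v(r)+\mathrm{cl}(A').$$

Hence $|\mathrm{cl}(A)-G_v(r)-\mathrm{cl}(A_\xi)|\le2Z$.

Up to an error of one, $\mathrm{cl}(A_\xi)$ equals

$$\#\Big\{t\in I:\max_{0\le i\le w}\langle v,\xi_{t-i}\rangle\ge\theta\Big\}-\#\Big\{t\in I:\max_{1\le i\le w}\langle v,\xi_{t-i}\rangle\ge\theta\Big\}.$$

The same holds for $\mathrm{cl}(A_0)$ on $I_0$.

The process $(\xi_{t-w},\dots,\xi_t)$ is stationary with range $\ell+w$. Each of the two displayed families of sets is nested for fixed $v$. In the adaptive case, its log shatter coefficient is at most $Cd$. The proof of Eq. (7) therefore applies to both families, whose probabilities are at most $(w+1)q$. The weighted centers in the two windows agree, so

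$$X_v'(r)\approx G_v(r).\tag{18}$$

*A homogeneous functional.* For nondecreasing 1-Lipschitz functions $f_i:[0,\infty)\to[0,3w]$ vanishing at zero, define

$$\Psi(f_1,f_2,f_3)=\int_0^\infty\frac{f_1(u)}u\,d(f_2f_3)(u).$$

The intervals $[0,\eta]$ and $[1/\eta,\infty)$ contribute at most $\eta^2$ and $27w^3\eta$. Between them, locally uniform convergence of the $f_i$ gives uniform convergence of the integrands and weak convergence of the measures. Thus $\Psi$ is continuous, and by compactness it is uniformly continuous. Applying $D_s$ to all three arguments multiplies it by $s^2$.

Let $R_v^\beta$, $\Gamma_v^\beta$ and $\Gamma_v$ be obtained from $T_v^\beta$, $G_v^\beta$ and $G_v$ by the rescaling $f\mapsto f(um)/m$, extended constantly beyond $n/m$. The integral in Eq. (4) equals

$$\frac{m^2}{n_{\rm ev}P_\beta}\ \Psi\big(R_v^\beta,\ \min\{R_v^\beta,P_\beta/m\},\ \Gamma_v^\beta\big).$$

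We have $P_\beta/m\ge1\ge R_v$, and the prefactor is at most $w$. Eq. (17) therefore gives

$$\mathrm{VUS}_v=\kappa\,\Psi(R_v,R_v,\Gamma_v)+o_P(1),$$

where $\kappa\in(0,w]$ does not depend on $v$.

*The router.* Let $\hat m$ be the least integer for which Eq. (14) is feasible simultaneously for all $X_v$ and $X_v'$. Call the witnesses $\widehat R_v$ and $\widehat\Gamma_v$. Select a maximizer of $\Psi(\widehat R_v,\widehat R_v,\widehat\Gamma_v)$.

By Lemma 1 and Eq. (18), the true count and curves are feasible with probability tending to one. Eq. (15) then holds for both families with $s=\hat m/m$. Uniformly in $v$,

$$\mathrm{VUS}_v=\kappa s^2\,\Psi(\widehat R_v,\widehat R_v,\widehat\Gamma_v)+o_P(1).$$

The factor $\kappa s^2$ is common to all candidates, so the loss is $o_P(1)$. It is bounded by one, so its expectation tends to zero. $\square$

### A.7 Scope of the Guarantees

The substantive assumption is that normal scores have the same law in both windows. The results do not cover drift. They also need many more anomalous points than the dependence range, so they say nothing about a series with one short event.

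Theorem 1 extends in two ways for clean tasks.

- Suppose at most $b$ normal score vectors are altered arbitrarily, for example because their windows overlap an anomaly. Eq. (6) then holds with $\Lambda+\lambda b$ in place of $\Lambda$. So does the theorem, if the router uses this value.
- Suppose $\xi$ is stationary and $\beta$-mixing. Berbee's coupling replaces each residue class by an independent sample, adding at most $(n+n_0)\beta(\ell)$ to the regret.

The lower bounds are worst cases over score processes, and some use anomalous scores that depend on $\xi$. They do not concern any particular pool of detectors. We do not claim that the dependence on $\gamma$, or the factor $\log(n+n_0)$ for adaptive lists, is optimal. Theorem 4 gives consistency without a rate, and no experiments are reported.
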